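# Learning a Pareto Optimum Without Interdependence: Polynomial Time When Externalities Are Totally Ordered

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a polynomial factor, how long agents who observe only their own payoffs need to reach a Pareto optimal and individually rational action profile. Each of $n$ agents has at most $m$ actions and knows a partial order on them under which higher actions are weakly better for everyone else. Every finite game admits such orders, since all actions may be left incomparable. Let $w$ be the product of the widths of the orders. We give a deterministic rule that stops at such a profile after $\mathrm{poly}(n,m)\cdot w$ periods, provided no agent's payoffs are tied across incomparable actions of its own. The agents need exact payoffs, a common clock, distinct labels, and knowledge of $n$, $m$ and the widths. They have no communication channel, and the game need not be interdependent. Even a central planner needs on the order of $w$ periods in the worst case. When the orders are total, as in public goods and commons problems, the rule takes polynomial time, needs no condition on ties, and ends in the core. For interdependent games of this kind we also determine which welfare criteria can be maximized quickly. The minimum payoff can be, and the sum of payoffs cannot.

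## I. Introduction

Learning in games offers a way to control a large system when no component has a model of it. Each component is an agent that tries actions and sees only its own payoff. Marden, Young, and Pao [1] showed that this information suffices for efficiency: the stochastically stable profiles of their rule maximize the sum of payoffs. They assume *interdependence*, meaning that at every profile each proper group of agents can alter the payoff of someone outside it.

Related rules select efficient Nash equilibria [2] or approach the Pareto frontier of generic two-player games [3]. Later work has mostly relaxed interdependence by adding a channel. Menon and Baras [4] let agents transmit their moods over a graph. Kiremitci, Donmez, and Sayin [5] obtain finite-time guarantees from one broadcast bit per agent per period, with a horizon that grows with the number of joint actions. Bistritz and Leshem [6] need neither a channel nor interdependence, but treat the collision games of multi-player bandits. Shah and Marden [7] show that one stubborn agent can destroy interdependence among the rest.

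Two questions remain. The first is when efficient play can be learned in time polynomial in the number of agents. The second is what can be learned quickly when influence is one-sided, or is present at some profiles and absent at others. The wind farms that motivate [1] raise both questions. The number of joint settings is exponential, and a turbine may have no effect on the turbine whose wake it suffers.

This paper answers these questions for Pareto optimality in its literal sense: no agent can gain unless another loses. We also require individual rationality, so that no agent is pushed below what it could secure alone. The answer depends on what the agents know about the direction of their externalities, summarized by the number $w$ above. Under the informational assumptions of Section II-C, we prove the following.

1. If ties occur only between comparable actions, a deterministic payoff-based rule stops at a Pareto optimal, individually rational profile within $O(n^8m^2w)$ periods, without interdependence (Theorem 1).
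2. If each agent can rank all its actions by their effect on the others, then $w=1$. The rule then works in every such game, in polynomial time, and its outcome is in the core.
3. For every choice of orders the factor $w$ is necessary, even for a planner. When $w>1$ and $n\ge2$, the condition on ties cannot be dropped (Theorem 7).
4. In interdependent games with total orders, the time needed to maximize a monotone criterion of discretized payoffs is governed by the number of minimal points of its upper level sets (Theorem 8). For the sum it is exponential.

The closest earlier result is due to Masuzawa [8], [9], who studied the totally ordered case under the name *punishment dominance*. He proved that the core is nonempty and gave a centralized polynomial-time algorithm for finding a point in it. The core argument in Lemma 3 rests on his ideas, and Lemma 2 is a standard monotone iteration of the kind used in power control [10]. Signaling through payoffs is also known [11], [12], in settings where genericity or collisions guarantee that a signal arrives.

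Here no signal is guaranteed to arrive, and the agents have no time to map out who affects whom. Our main step is to show that they need not do so. A group that tries to optimize either certifies that the outsiders who are still learning are irrelevant to its answer, or discovers a reusable channel from one of them. The resulting rule is a scheduled protocol for cooperating agents. It is more elaborate than the rule of [1], and we have not optimized its exponents.

## II. Background

### A. Games and efficiency

The agents are $N=\{1,\dots,n\}$. Agent $i$ has an action set $A_i$ with $2\le|A_i|\le m$, and a payoff function $U_i:A\to\mathbb R$, where $A=\prod_iA_i$. For $C\subseteq N$ we write $A_C$, $a_C$ and $U_C$ for the corresponding coordinates. Inequalities between vectors are coordinatewise.

A profile $x$ is *Pareto optimal* if $U(b)\ge U(x)$ implies $U(b)=U(x)$. It is *individually rational* if
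$$U_i(x)\ge\max_{a_i}\min_{a_{-i}}U_i(a_i,a_{-i})\qquad\text{for all }i.$$
It is in the *core* (the $\alpha$-core of [13]) if no nonempty coalition $S$ has a joint action that gives every $i\in S$ more than $U_i(x)$ whatever the others do. All three notions refer to pure actions.

The game is *interdependent* [1] if, for every $a$ and every nonempty $J\subsetneq N$, some change of $a_J$ alters the payoff of an agent outside $J$.

### B. Ordered externalities

Each $A_i$ carries a partial order $\succeq$, extended coordinatewise to profiles. Higher actions are the more considerate ones.

**Definition 1 (Compatibility).** A game is *compatible* with the orders if, for every $i$,
$$a\succeq b\ \text{ and }\ a_i=b_i\quad\Longrightarrow\quad U_i(a)\ge U_i(b).\tag{1}$$

Nothing is assumed about how an agent's payoff varies with its own action. Every game is compatible with the trivial orders, in which distinct actions are incomparable.

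**Definition 2 (Tie condition).** A game satisfies the *tie condition* if $U_i(a)=U_i(b)$ implies that $a_i$ and $b_i$ are comparable.

This condition is vacuous for total orders. For arbitrary orders it holds generically among the games on any fixed directed network, whether or not the network is connected.

Let $w_i$ be the *width* of $A_i$, the largest size of a set of pairwise incomparable actions, and put
$$w=\prod_{i\in N}w_i.$$
Total orders give $w=1$ and trivial orders give $w=|A|$. By Dilworth's theorem [14], a finite partially ordered set of width $w_i$ can be partitioned into $w_i$ chains. Each agent fixes such a partition. Let $K_C=\prod_{i\in C}\{1,\dots,w_i\}$ and $K=K_N$. An element of $K_C$ selects one chain for each member of $C$, and $|K|=w$.

### C. Repeated games

In period $t$ the agents play $a(t)$, and agent $i$ observes $U_i(a(t))$. A rule is *completely uncoupled*, or *payoff-based*, if each agent's action depends only on its own past actions and payoffs [1], [15].

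Our agents start together and count periods. Agent $i$ knows its label $i$, its own ordered action set, and the numbers $n,m,w_1,\dots,w_n$. It knows nothing further about any payoff function.

## III. A Payoff-Based Algorithm for Pareto Optimality

The algorithm has two parts. The first is a search that a team could perform if its members could take polls. The second forms the teams and implements the polls through payoffs.

### A. Search within a team

Fix a nonempty team $C\subseteq N$ and the actions of all other agents, so that payoffs are functions on $A_C$. A *team procedure* of length $q$ is a deterministic sequence of $q$ rounds, each with two parts.

- **Play:** For every $k\in K_C$, each member $i$ chooses an action $y_i(k)$ and learns $U_i(y(k))$.
- **Poll:** For every $k\in K_C$, each member chooses a bit, and all members learn the OR of these bits.

A member's choices may depend on $C$ and on what it has learned. The output $x_C$ is one of the profiles played, and each member knows its own coordinate of it. We pad procedures so that $q$ is the same for all teams.

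**Descent.** Let each agent $i$ in a set $P\subseteq C$ have a chain and an aspiration $v_i$, and let the other members hold fixed actions. Agent $i$ is *satisfied* when its payoff is at least $v_i$. The agents in $P$ start at the tops of their chains. After each play, every unsatisfied agent in $P$ moves one step down if it can.

At most $n(m-1)$ moves are possible, so the profile in play number $nm$ is at rest. The descent *succeeds* if everyone in $P$ is then satisfied, which a poll reveals. Descents for all $k\in K_C$ can run in parallel.

**The search.** The team performs three steps.

1. *Initial aspirations.*
   - If $w>1$, each member $j$ in turn tries each of its actions against the bottoms of the other members' chains, for every $k$. It sets $v_j$ to the maximum over its actions of the minimum over $k$ of its payoff.
   - If $w=1$, the members take turns in order of their labels. Member $j$ holds each of its actions in turn, while the earlier members descend and the later members play their lowest actions. It sets $v_j$ to its best final payoff among the successful descents.
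2. *Raising aspirations.* Each member $j$ in turn holds each of its actions while $C\setminus\{j\}$ descends, for every $k$. It resets $v_j$ to its best final payoff among the successful descents.
3. *Selection.* The whole team descends, for every $k$. Each member $i$ takes $x_i$ to be the highest of its final actions in the successful descents. The team plays and outputs $x_C$.

Lemma 3 shows that these steps are well defined. The search has length $q=O(n^2m^2)$.

### B. Forming the teams

This part works with any team procedure. There are $n$ *stages*, each with $n$ *epochs*. An epoch consists of a *census* followed by $n$ *slots*. All of these have lengths fixed in advance.

Agents begin *free*. An agent that *retires* repeats its final action forever, including during all the operations below.

**Standard profiles.** Each agent $l$ fixes a default action $a_l^0$. For $\kappa\in K$ and $\sigma\in\{+,-\}$, let $e_l(\kappa,\sigma)$ be the top ($+$) or bottom ($-$) of its chain number $\kappa_l$. For $0\le h\le n$, define $z(\kappa,\sigma,h)$ by letting each free agent $l$ play
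$$z_l(\kappa,\sigma,h)=\begin{cases}e_l(\kappa,\sigma),&l\le h,\\ a_l^0,&l>h.\end{cases}$$
As $h$ increases, the free agents leave their defaults one at a time. The action $z_l$ depends on $\kappa$ only through $\kappa_l$.

**Links.** A *link* $j\to i$ between free agents consists of a set $B$ of free agents with $i\in B$ and $j\notin B$, a profile $y\in A_B$, and a pair $(\kappa^*,\sigma^*)$, such that
$$U_i\big(y,z_{-B}(\kappa^*,\sigma^*,j-1)\big)\ne U_i\big(y,z_{-B}(\kappa^*,\sigma^*,j)\big).\tag{2}$$
We call $B$ the *crew* of the link. Each crew member remembers $(i,j,\kappa^*,\sigma^*)$ and its own coordinate of $y$. Agent $i$ also remembers the two payoffs. Agent $j$ need not know that the link exists.

Each stage starts with no links. The recorded links form a directed graph on the free agents. A *source* is a strongly connected component that no link enters from outside. The teams of an epoch are the sources at its start.

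**Census.** Every free agent learns whether it belongs to a source. If it does, it learns the members of that source and the data $(i,j,\kappa^*,\sigma^*)$ of its links. Lemma 4 implements this step.

**Slot $l$.** The source $C$ whose lowest label is $l$, if there is one, runs the team procedure. Its polls are also implemented by Lemma 4.

Each play takes one period for every triple $(\kappa,\sigma,h)$. In that period the members play $y(\kappa_C)$ and the other free agents follow $z(\kappa,\sigma,h)$. The procedure is given the payoffs observed at $h=0$.

Suppose a member $i$ sees different payoffs at $(\kappa,\sigma,j-1)$ and $(\kappa,\sigma,j)$ within one play. Then $j$ is a free outsider, and $i$ has found a link $j\to i$ with crew $C$. After the procedure, $n$ polls identify the lowest-labeled member who found a link. That member announces the round and the values $\kappa,\sigma,j$ of its first find, using $O(n\log m+\log q)$ further polls. The team records this link for use from the next epoch. If nobody found a link, the team is *insulated*.

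**Retirement.** At the end of a stage, the members of each team that was insulated in the last epoch retire at that team's output.

**Theorem 1.** *Let the game be compatible with the orders and satisfy the tie condition. If all agents follow the algorithm above, then after $O(n^8m^2w)$ periods they play one profile $x$ forever, and:*

*(i) $x$ is Pareto optimal;*

*(ii) $x$ is individually rational;*

*(iii) if the orders are total, $x$ is in the core.*

*The algorithm is deterministic and completely uncoupled. An agent uses its payoffs only by comparing them with one another.*

Three remarks concern implementation.

- *Generic payoffs.* If each agent's payoffs are distinct across all profiles, then $N$ can act as one team from the start. To poll, the agents with bit 1 leave their defaults, and everyone notices. The time falls to $O(n^2m^2w)$.
- *Labels.* If $w=1$, common upper bounds $\bar n$ and $\bar m$ on $n$ and $m$ suffice. Each agent draws a label uniformly from $\lceil \bar n^2/\delta\rceil$ values, and unused labels are treated as agents that interact with nobody. The labels are distinct with probability at least $1-\delta$, and the time is polynomial in $\bar n,\bar m,1/\delta$.
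- *Noise.* Suppose an agent's distinct payoffs differ by at least a known $\gamma\le1$, and observations carry independent mean-zero noise in $[-1,1]$. Repeat each of the $T$ periods $O(\gamma^{-2}\log(nT/\delta))$ times and average. By Hoeffding's inequality, with probability at least $1-\delta$ every average has error below $\gamma/4$, and then all comparisons can be made correctly.

## IV. Proof of Theorem 1

We analyze the search first and the formation of teams second. We then combine the teams' outputs.

### A. The search

Fixing the outsiders' actions preserves compatibility and the tie condition.

Suppose $y_i$ and $y_i'$ are comparable for every $i\in C$, and let $y\vee y'$ be the coordinatewise maximum. By (1),
$$U_i(y\vee y')\ge U_i(y)\qquad\text{whenever }y_i\succeq y_i'.\tag{3}$$

**Lemma 2.** *Consider a descent. Suppose a profile $y$ agrees with the fixed actions, lies in the given chains, and satisfies everyone in $P$. Then the descent succeeds and ends at a profile $a\succeq y$.*

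*Proof:* Initially the current profile $a$ obeys $a\succeq y$. While this holds, an agent $i\in P$ with $a_i=y_i$ receives at least $U_i(y)\ge v_i$ by (1), and does not move. An agent with $a_i\succ y_i$ stays weakly above $y_i$ after one step. Hence $a\succeq y$ throughout.

At rest, an unsatisfied agent would be at the bottom of its chain. It would then have $a_i=y_i$, and so would be satisfied. ■

**Lemma 3.** *The search is well defined, and its output has the following properties in the game on $A_C$.*

*(a) If $U_C(y)\ge U_C(x_C)$, then $U_C(y)=U_C(x_C)$ and $y\preceq x_C$.*

*(b) The profile $x_C$ is individually rational.*

*(c) If $w=1$, then $x_C$ is in the core.*

*Proof:* Call $v$ *feasible* if some $y\in A_C$ has $U_C(y)\ge v$.

*Step 1 with $w>1$.* By (1), the worst payoff from any action is attained when the others play bottoms of chains. Thus $v_j$ is the maximin value of $j$. The vector $v$ is feasible, because all members can play maximin actions simultaneously.

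*Step 1 with $w=1$.* Let $Y_j$ be the set of profiles that satisfy all members before $j$ and have all members after $j$ at their lowest actions. Let $p^j$ be a best successful profile from the turn preceding that of $j$. For the first member, let it be the lowest profile. Inductively $p^j\in Y_j$, and $j$ plays its lowest action in $p^j$.

For any $y\in Y_j$, Lemma 2 shows that the descent in which $j$ holds $y_j$ succeeds and ends weakly above $y$. By (1), it gives $j$ at least $U_j(y)$. Every successful descent ends in $Y_j$, so
$$v_j=\max_{y\in Y_j}U_j(y).\tag{4}$$
After the last turn, $v$ is feasible.

We claim that no coalition $S\subseteq C$ can guarantee all its members more than these aspirations. Otherwise there is a profile $y$, lowest outside $S$, with $U_i(y)>v_i$ for all $i\in S$. Let $j$ be the last member of $S$, and put $y'=y\vee p^j$. Members after $j$ play their lowest actions in $y'$. For a member $i$ before $j$ there are two cases.

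- If $p^j_i\succeq y_i$, then $U_i(y')\ge U_i(p^j)\ge v_i$ by (3).
- Otherwise $y_i$ is not the lowest action. Then $i\in S$ and $U_i(y')\ge U_i(y)>v_i$.

Thus $y'\in Y_j$. But (3) also gives $U_j(y')\ge U_j(y)>v_j$, which contradicts (4).

*Step 2.* Every profile lies in the chains selected by some $k$. As above, Lemma 2 and (1) show that $j$ resets its aspiration to
$$\max\{U_j(y):y\in A_C,\ U_i(y)\ge v_i\text{ for all }i\in C\setminus\{j\}\}.\tag{5}$$
This preserves feasibility and does not lower $v_j$.

Let $v$ now be the final vector, and let $Y=\{y:U_C(y)\ge v\}$, which is nonempty. Aspirations never fell, so each $y\in Y$ was admissible in (5) at every turn. Therefore $U_C(y)=v$ for all $y\in Y$.

*Step 3.* By the tie condition, any two elements of $Y$ have comparable coordinates. By (3), $Y$ is closed under $\vee$, so it has a greatest element. Every successful descent ends in $Y$, and by Lemma 2 one of them ends at the greatest element. That element is therefore $x_C$, which proves (a).

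The payoffs at $x_C$ are at least the initial aspirations. This gives (b) when $w>1$. When $w=1$ it gives (c), which implies (b). ■

### B. The teams

Two facts follow from the way links are recorded. First, each ordered pair has at most one link, since a team records a link only from outside and had no such link before. Second, the crew of a link into $i$ lies in the current component of $i$, since components only grow during a stage.

**Lemma 4.** *The census can be carried out in $O(n^6w\log m)$ periods. A poll of a source can be carried out in $2n^3w$ periods, with the other agents following a schedule that does not depend on the source.*

*Proof:* A *pass* has one period for each quadruple $(i,j,\kappa,\sigma)$, and so lasts $2n^2w$ periods.

*Census.* Suppose each free agent has one bit to send. In period $(i,j,\kappa,\sigma)$:

- the crew of the link $j\to i$, if that link exists, plays its stored profile;
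- agent $j$, if free, plays $e_j(\kappa,\sigma)$ for bit 1 and $a_j^0$ for bit 0;
- all other free agents follow $z(\kappa,\sigma,j-1)$.

When $(\kappa,\sigma)=(\kappa^*,\sigma^*)$, the profile is one of the two in (2), so $i$ reads the bit of $j$. One pass thus sends a bit along every link.

Each agent starts with a table of the links entering it, listing $(i,j,\kappa^*,\sigma^*)$ for each. It sends its table and merges in the tables it receives, $n$ times. Any table fits in a fixed format of $O(n^3\log m)$ bits, which gives the stated time. Afterward each agent knows every link entering itself or any agent with a path to it. This determines its component and whether that component is a source.

*Poll.* Each member of a source $C$ has a vector of bits indexed by $K_C$. In period $(i,j,\kappa,\sigma)$, every free agent outside $C$ follows $z(\kappa,\sigma,j-1)$. If there is no link $j\to i$ within $C$, the members do the same. If there is one, its crew lies in $C$, and the members act as follows:

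- the crew plays its stored profile;
- agent $j$ plays $e_j(\kappa^*,\sigma^*)$ or $a_j^0$, according to its bit number $\kappa_C$;
- the remaining members follow $z(\kappa^*,\sigma^*,j-1)$.

Whenever $\sigma=\sigma^*$ and $\kappa_{-C}=\kappa^*_{-C}$, the profile is one of the two in (2), and $i$ reads bit number $\kappa_C$. This happens once for every $\kappa_C\in K_C$. One pass therefore carries a whole vector along each link within $C$.

After each pass, every member replaces its vector by the coordinatewise OR of that vector and those it received. Since $C$ is strongly connected, $n$ passes complete the poll. ■

Sending a whole vector in each pass is what keeps the running time linear in $w$.

**Lemma 5.** *If a team is insulated, then at every profile $y\in A_C$ played by its procedure, the members' payoffs do not depend on the actions of the free outsiders.*

*Proof:* Let $y=y(k)$, and let $c$ be any profile of the free outsiders. Choose $\kappa$ with $\kappa_C=k$ and with each $c_l$ in chain $\kappa_l$. On the free outsiders,
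$$z(\kappa,-,n)\preceq c\preceq z(\kappa,+,n).$$
No member's payoff changed as $h$ went from $0$ to $n$, for either sign. The two walks start at the same default profile. Hence each member's payoff at both extremes equals its payoff at the default. By (1), its payoff at $c$ lies between these equal values. ■

**Lemma 6.** *For any compatible game and any team procedure of length $q$, all agents retire within $O((q+n^2\log m)n^6w)$ periods. Let $x$ be the final profile. For a retiring team $C$, let $F$ be the set of agents that retired in earlier stages, and let $R=N\setminus(F\cup C)$. Then, for every $c\in A_R$:*

*(a) the procedure, run in the game $y\mapsto U_C(x_F,y,c)$, outputs $x_C$;*

*(b) $U_C(x_F,x_C,c)=U_C(x)$.*

*If the game is interdependent, the only retiring team is $N$.*

*Proof:* Consider a stage with at least one free agent. Suppose no source is insulated in some epoch. Then every source acquires a link from outside. If the components stayed the same, every component would now be entered from outside. That is impossible, because the graph of components is finite and acyclic. Hence the number of components falls.

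A component containing all free agents is insulated, so some source is insulated within $n$ epochs. No new link enters it. It therefore remains a source and repeats the same run in the later epochs of the stage. At least one agent retires in each stage, and $n$ stages suffice.

A slot takes $O((q+n\log m)n^3w)$ periods. There are $n^3$ slots and $n^2$ censuses, which gives the time bound.

By Lemma 5, every payoff given to the procedure of a retiring team is also the correct payoff in the game $y\mapsto U_C(x_F,y,c)$. The procedure is deterministic, so its run in that game is the same. This proves (a). Since $x_C$ was played, Lemma 5 also gives (b).

Finally, suppose the game is interdependent. Taking $J=N\setminus C$ in the definition shows that the conclusion of Lemma 5 fails for every proper team $C$ in the first stage. The team that retires in that stage must be $N$. ■

### C. Proof of Theorem 1

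The time bound follows from Lemma 6 with $q=O(n^2m^2)$. For a retiring team we use the notation $F,C,R$ of that lemma.

*(i)* Suppose $U(b)\ge U(x)$. We show by induction on the stage that every retiring team has $b_C\preceq x_C$ and $U_C(b)=U_C(x)$. The induction hypothesis gives $b_F\preceq x_F$. By (1) and Lemma 6(b),
$$U_C(x_F,b_C,b_R)\ \ge\ U_C(b)\ \ge\ U_C(x)\ =\ U_C(x_F,x_C,b_R).$$
By Lemma 6(a), we may apply Lemma 3(a) in the game $y\mapsto U_C(x_F,y,b_R)$. Thus $b_C\preceq x_C$ and all the inequalities are equalities. The retiring teams partition $N$, so $U(b)=U(x)$.

*(ii)* By Lemmas 3(b) and 6, each member of $C$ receives at least its maximin value in the game $y\mapsto U_C(x_F,y,x_R)$. Fixing some opponents' actions cannot lower a maximin value.

*(iii)* Suppose a profile $b$ is lowest outside a nonempty set $S$ and has $U_i(b)>U_i(x)$ for all $i\in S$. Let $C$ be a retiring team of the earliest stage among those that meet $S$. Then $b_F$ is lowest, so for $i\in S\cap C$,
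$$U_i(x_F,b_C,b_R)\ge U_i(b)>U_i(x)=U_i(x_F,x_C,b_R).$$
The profile $b_C$ is lowest outside $S\cap C$. By (1), the coalition $S\cap C$ can guarantee these payoffs in the game $y\mapsto U_C(x_F,y,b_R)$. This contradicts Lemmas 3(c) and 6(a). □

## V. The Limits of Fast Learning

### A. Optimality of Theorem 1

A *planner* chooses the whole profile in each period, observes all payoffs, knows the orders, and may randomize. A lower bound for planners applies to every payoff-based rule, with or without communication. Our arguments hide a single good profile, a familiar device in lower bounds for games and allocation problems (compare [16], [17]).

**Theorem 7.**

*(i) Fix any orders, any planner and any $T$. There is a compatible, interdependent game satisfying the tie condition in which $a(T)$ is Pareto optimal and individually rational with probability at most $T/w$.*

*(ii) Let each agent have two totally ordered actions. For any planner and any $T$, there is a compatible game in which $a(T)$ is Pareto optimal with probability at most $2^{T-1-n}$.*

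*(iii) Fix any orders with $w>1$ and $n\ge2$. There are two compatible games such that, under any completely uncoupled rule and in any period, play in one of them is Pareto optimal with probability at most $1/2$.*

*Proof:* (i) Let $Q_i$ be a set of $w_i$ pairwise incomparable actions, and let $Q=\prod_iQ_i$. Let $H$ be the set of profiles strictly above some element of $Q$. Then $H\cap Q=\emptyset$, and $H\cup\{s\}$ is upward closed for each $s\in Q$. Take an injective increasing function $g:A\to(0,1)$, for example a scaled rank in a linear extension of $\succeq$. For $s\in Q$, define
$$U_i^s(a)=\mathbf 1\{a_i\in Q_i\}\big(1+\mathbf 1\{a\in H\cup\{s\}\}\big)+g(a).$$
This game is compatible. Each agent's payoffs are distinct across profiles, so the game is interdependent and satisfies the tie condition.

An action in $Q_i$ always pays more than 1, and any other action pays less than 1. Individual rationality therefore forces $a\in Q$. Every other element of $Q$ is strictly dominated by $s$, so only $s$ can qualify.

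The game $U^s$ differs only at $s$ from the reference game defined with $H$ in place of $H\cup\{s\}$. Fix the planner's random choices. It plays $s$ within $T$ periods of $U^s$ only if $s$ is among its first $T$ profiles in the reference game. For uniform $s$ this has probability at most $T/w$. The bound therefore holds for some fixed $s$.

(ii) Let $A_i=\{0,1\}$ with $1\succ0$. For $Z\subseteq N$, put
$$U_i(a)=2\prod_{j\in Z}a_j+1-a_i.$$
The indicator vector of $Z$ is the only profile that gives every agent its maximum, so it is the unique Pareto optimum. Each period reveals one bit, the value of the product. For fixed random choices, $a(T)$ takes at most $2^{T-1}$ values as $Z$ ranges over its $2^n$ possibilities. Average over $Z$.

(iii) Say agent 1 has incomparable actions $\alpha$ and $\beta$. For $s\in\{\alpha,\beta\}$, put
$$U_1(a)=\mathbf 1\{a_1\in\{\alpha,\beta\}\},\qquad U_2(a)=\mathbf 1\{a_1\succeq s\},$$
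and give all other agents zero. Pareto optimality requires $a_1=s$. Agent 1's payoff depends only on its own action, so its play has the same distribution in both games. ■

Part (i) shows that Theorem 1 is optimal up to its polynomial factor, for every choice of orders. Part (ii) shows that this factor must grow with $n$. By part (iii), for $n\ge2$, total orders are exactly those for which a Pareto optimum can be learned in every compatible game.

### B. Which welfare criteria can be maximized quickly?

Let payoffs lie in $[0,L)$ for an integer $L\ge2$. A *criterion* is a nondecreasing function $\Phi:\{0,\dots,L-1\}^n\to\mathbb R$ known to the agents. The goal is to maximize $\Phi(\lfloor U(a)\rfloor)$, so $L$ sets the precision. Define
$$D(\Phi)=\max_\lambda\ \#\big\{\text{minimal elements of }\{u:\Phi(u)\ge\lambda\}\big\}.$$

**Theorem 8.** *Consider interdependent games with payoffs in $[0,L)$ that are compatible with total orders, and fix a criterion $\Phi$.*

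*(i) A deterministic completely uncoupled rule stops at a Pareto optimal maximizer of $\Phi$ within $O(n^8m^2D(\Phi)\log L)$ periods.*

*(ii) For any planner and any $T$, there is such a game with $L$ actions per agent in which $a(T)$ maximizes $\Phi$ with probability at most $T/D(\Phi)$.*

*Proof:* (i) By Lemma 6 it suffices to give a procedure for the team $N$. Proper teams may play and output their defaults.

To test a level $\lambda$, run one descent for each minimal element $v$ of $\{\Phi\ge\lambda\}$, using $v$ as the aspirations. By Lemma 2, some descent succeeds exactly when the level is attainable. Binary search over the at most $L^n$ values of $\Phi$ finds the optimal level and a feasible $v$ at that level.

Now apply Steps 2 and 3 of the search, starting from this $v$. By the proof of Lemma 3, the output is Pareto optimal and has payoffs at least $v$. The procedure has length $O(n^2mD(\Phi)\log L+n^2m^2)$.

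(ii) We may assume $D(\Phi)\ge2$. Let $\Lambda$ be an upper level set with $D(\Phi)$ minimal elements; then $0\notin\Lambda$. We use a demand game in the sense of Nash [18]. Actions are demands in $\{0,\dots,L-1\}$, and smaller demands are higher in the order. For a minimal element $s$ of $\Lambda$, put
$$U_i^s(a)=a_i\,\mathbf 1\{a\notin\Lambda\text{ or }a=s\}+g(a),$$
with $g$ as in Theorem 7. The set in the indicator is closed under lowering demands, so the game is compatible. Each agent's payoffs are distinct across profiles, so it is interdependent.

We have $\lfloor U^s(a)\rfloor\in\Lambda$ exactly when $a=s$, so $s$ is the only maximizer. Each game differs from a common reference game only at $s$. The argument of Theorem 7(i) now applies. ■

The minimum payoff has $D=1$, and the $k$-th lowest payoff has $D=\binom n{k-1}$. For the sum, the vectors with a given total are all minimal at that level, so $D\ge L^{n-1}/n$.

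More generally, every symmetric and strictly increasing criterion has $D\ge\binom n{\lfloor n/2\rfloor}$. Indeed, all zero-one vectors with $\lfloor n/2\rfloor$ ones are minimal at the same level. The objective of [1] therefore requires exponential time on a class where Pareto optimality and the core require only polynomial time.

## VI. Illustrative Examples

### A. One-sided influence

Section V of [1] uses the following game to show what goes wrong without interdependence.

| | A | B |
|---|---|---|
| **A** | 1/2, 1/4 | 1/2, 0 |
| **B** | 1/4, 0 | 1/4, 3/4 |

The row agent's actions are incomparable. The column agent affects nobody else, so its actions can be ordered either way. Then $w=2$ and the tie condition holds.

Our algorithm stops at $(A,A)$, as this is the only individually rational Pareto optimum. It is also the profile selected by the rule of [1]. What is lost in this game is the maximum of the sum, while Pareto optimality survives.

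### B. Influence that disappears

Three agents on a ring have actions $0\prec1\prec2$. Action 0 pays nothing. Action 1 pays 2 if the next agent plays 2, and nothing otherwise. Action 2 pays 1 if the previous agent plays at least 1, and nothing otherwise. This game is compatible with total orders.

The profile $(1,2,2)$ pays $(2,1,1)$. It is Pareto optimal and in the core. Agent 2 nevertheless gains by moving to $(1,1,2)$, which pays $(0,2,1)$. At that profile agent 1 cannot affect anyone, so it cannot protest. Its best reply gives $(2,1,2)$, a rotation of the starting profile, and such adjustments can continue forever.

Agent 1 can influence agent 2 at the first profile, but not at the profile where it is harmed. This is why our links store the profile at which an influence was seen and recreate it whenever a signal is needed.

### C. Shared resources and wind farms

Total orders arise whenever each agent controls one quantity whose effect on the others has a known sign. Examples are contributions to a public good, extraction from a commons, and transmission power on a shared channel. Theorem 1 covers their finite versions on any network, with no convexity, symmetry or potential function. Suppose $r$ agents also have a binary choice whose external effect is unknown. Then $w\le2^r$, and under the tie condition the time remains polynomial for $r=O(\log n)$.

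A wind farm with discretized settings belongs to the totally ordered class under any steady wake model in which raising one turbine's axial induction never raises another turbine's power. The turbines then reach an exact Pareto optimum in polynomial time without knowing the layout or the wake model.

This outcome need not maximize total power. A turbine that is unaffected by all the others will, by individual rationality, maximize its own output. Even with interdependence, Theorem 8 shows that maximizing the total quickly requires structure beyond the sign of the externalities.
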